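# A $2^{\Omega(\sqrt n)}$ LOWER BOUND FOR THE DETERMINISTIC SIMPLEX AND COMPLEMENTARY VERSIONS OF WANG'S GENERAL PIVOT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's general pivot method for oriented matroid programming allows the elements to be reordered during the run. We consider all deterministic implementations that use the sign tableaux of the bases they have visited, with unlimited memory and computing power. For each of them there is a program, whose feasible bases form an $n$-cube, on which it either leaves the feasible bases or makes $2^{\Omega(\sqrt n)}$ pivots. In particular, every such version of the Edmonds–Fukuda algorithm needs that many pivots. For the complementary version of the method on P-matroids, the same bound holds for every such implementation. In contrast, one of them solves every nondegenerate real P-matrix problem in $O(n^5)$ pivots.

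## § 1. Introduction

The general pivot method of Wang [21] contains the criss-cross algorithm [18, 20] and the Edmonds–Fukuda algorithm [10]. It lets the user reorder the elements after every pivot, and it certifies finiteness by an increasing binary number. This gives only an exponential bound. Can the freedom of reordering be used to make the method polynomial? Bad examples for particular orders do not answer this question, because an implementation may learn from the tableaux it has seen and adapt its order. We give a negative answer for the deterministic simplex versions of the method, and for its analogue for complementarity problems, the direction proposed at the end of [21].

Let $M$ be an oriented matroid on $E=E'\cup\{b,b^*\}$, where $b$ is the right-hand side and $b^*$ the objective. The method visits bases $B$ with $b^*\in B$ and $b\notin B$. The *tableau* of $B$ has a row for each $e'\in B$ and a column for each $e\notin B$. Its entry is the sign of $e'$ in the circuit contained in $B\cup\{e\}$ that is positive at $e$.

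A basic element of $E'$ is *violated* if its entry in column $b$ is negative. A nonbasic element of $E'$ is violated if its entry in row $b^*$ is positive. The base is *feasible* if no basic element is violated, and *dual feasible* if no nonbasic element is.

A *P-matroid complementarity problem* of order $n$ (see [19]) is an oriented matroid on $\{x_j^0,x_j^1:1\le j\le n\}\cup\{b\}$ with the following property. For every *vertex* $v\in\{0,1\}^n$, the elements $x_j^{v_j}$ form a base, and the entries in row $x_j^{v_j}$ and column $x_j^{1-v_j}$ are positive. The real case is $x^0=Ax^1+qb$ with $A$ a P-matrix.

The index $j$ is violated at $v$ if $x_j^{v_j}$ is, and *satisfied* otherwise. A vertex without violated indices is sought. Exchanging $x_j^0$ and $x_j^1$ is called *flipping* $j$. The problem is *nondegenerate* if column $b$ has no zero at any vertex.

The method and its complementary version are described in § 2. An *implementation* is a deterministic rule that makes all the free choices as a function of the bases and tableaux seen so far. Its memory and computation are not restricted.

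**Theorem 1.** *Let $d\ge1$ and $n=40(4d+1)^2$. For every implementation of the general method there are a program with $|E'|=2n$, whose feasible bases form an $n$-cube, and a feasible initial base, such that the implementation either leaves the feasible bases or makes at least $2^d$ pivots. Some run of the method solves the same program through feasible bases in at most $n$ pivots.*

The Edmonds–Fukuda algorithm stays feasible on these programs (§ 5), so it makes at least $2^d$ pivots however an implementation chooses its orders.

**Theorem 2.** *For the same $d$ and $n$, every implementation of the complementary version makes at least $2^d$ pivots on some nondegenerate P-matroid complementarity problem of order $n$.*

**Theorem 3.** *There is an implementation of the complementary version that solves every nondegenerate real P-matrix problem of order $n$ in $O(n^5)$ pivots. No bound is claimed for its computation between pivots.*

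Thus the same method, with the same information, needs polynomially many pivots for real problems and $2^{\Omega(\sqrt n)}$ for oriented matroids.

Superpolynomial lower bounds are known for particular rules [1, 9, 14] and for classes of ranking-based rules [7]. For arbitrary algorithms, lower bounds are known in the wider setting of unique sink orientations [3, 15], the best published one being $n^{\Omega(\log n)}$ [2]. Those orientations are not known to come from oriented matroids, and no tableau is shown to the algorithm. The disproof of the polynomial Hirsch conjecture, reported in [2], gives a superpolynomial bound for all simplex rules. However, bounds from path lengths in polytopes are at most quasi-polynomial [11], and at most linear on cubes.

Our adversary assigns roles to the indices in the order in which the algorithm uses them, an idea taken from Schurr and Szabó [15]. The main work is to make exponentially many independent assignments coexist in one oriented matroid without showing in the tableaux. We do this by gluing real matrices. The gluing is checked on three-term relations, as in the local-to-global construction of Celaya, Loho and Yuen [5].

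The theorems do not cover randomized implementations or those that inspect unvisited bases. Theorem 1 gives no bound for implementations that give up feasibility. Whether oriented matroid programming has a polynomial algorithm is therefore not settled here.

## § 2. Algorithm

For a violated element $e$, call $e'\in E'$ a *partner* if exactly one of $e,e'$ is basic and their common tableau entry is nonzero. The partner is *admissible* if this entry is positive when $e$ is basic, and negative when $e$ is nonbasic.

By Lemma 3 of [21], the exclusion of elements of $L$ made there changes neither the first violated element nor its first admissible partner. The general method can therefore be stated as follows.

**Step 0:** Choose an order $\lambda$ of $E'$, and set $L:=\varnothing$.

**Step 1:** If no element is violated, stop. Otherwise let $e$ be the first violated element.

**Step 2:** If $e$ has no admissible partner, stop. Otherwise let $e'$ be either any partner preceding $e$ or the first admissible partner.

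**Step 3:** Exchange $e$ and $e'$ in the base. The later of the two enters $L$, *actively* if it is $e$ and *passively* if it is $e'$. All elements preceding it leave $L$.

**Step 4:** Rearrange $E'\setminus L$ in any way that moves no element past an element of $L$. Go to Step 1.

In the *complementary version*, $\lambda$ orders the $n$ indices. The first violated index is flipped and enters $L$, the earlier indices leave $L$, and Step 4 follows. With a constant order this is the least-index method for P-matroids [12].

Replacing $(M,b,b^*)$ by $(M^*,b^*,b)$ transposes and negates the tableaux, interchanges feasibility and dual feasibility, and leaves the method unchanged. We shall therefore prove Theorem 1 with *dual feasible* in place of *feasible*.

In our programs $E'=\{x_j^0,x_j^1\}$, and the dual feasible bases will be exactly the sets
$$B(v)=\{b^*\}\cup\{x_j^{v_j}:1\le j\le n\}.$$
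A run that stays dual feasible thus consists of flips of violated indices. The following lemma applies to such runs and to the complementary version. It is the only property of the ordering mechanism that the lower bound needs.

**Lemma 1.** *Consider consecutive pivots, all of which flip indices of a set $W$. Call an index of $W$ fresh until it has been flipped in this sequence. Suppose that, at each of these pivots, every fresh index is violated and its row is positive in every nonbasic column with index in $W$. Then a fresh index is flipped only when all non-fresh indices of $W$ are satisfied.*

*Proof* We show that after each pivot there is $l\in L$ such that:

- both elements of every non-fresh index precede or equal $l$;
- every fresh index has an element after $l$.

Step 4 preserves this property.

At the first pivot, let $l$ be the element entering $L$. If it enters actively, the basic elements of the other fresh indices follow it, because they are violated. If it enters passively, their nonbasic elements follow it, because they are admissible partners.

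When a non-fresh index is flipped, $l$ remains in $L$. When a further fresh index is flipped, its later element $l'$ enters $L$, and $l'$ follows $l$. This entry cannot be passive, since the nonbasic element of a non-fresh index is an earlier admissible partner. Hence $l'$ is the first violated element. All non-fresh indices are therefore satisfied, and $l'$ can replace $l$.

For the complementary version, regard each index as one element. All entries are then active, and the same proof applies. ∎

## § 3. Construction

### The linear systems

Put $K=4d+1$, $N=40K$ and $h=10K+1$, so that $n=KN$. Write the indices as $j=(k,p)$ with $1\le k\le K$ and $1\le p\le N$. Those with the same $k$ form *block* $k$.

We regard the elements as variables. Let $x^0[k]$ and $x^1[k]$ be the column vectors of block $k$, and put $y_j=x_j^0-x_j^1$. Let $\xi$ be the column of the $h$ linear forms
$$b,\qquad \sum_p p^t x^0_{(k,p)},\qquad \sum_p p^t x^1_{(k,p)}\qquad(1\le k\le K,\ 0\le t\le4).$$

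Let $V=(p^c)$, with $1\le p\le N$ and $1\le c\le h$. Any $h+1$ rows of $[\mathbf 1\,|\,V]$ form an invertible matrix. Let $\mathcal U$ be the space of real $K\times N$ matrices $U$ with $U[\mathbf 1\,|\,V]=0$. Fix $U_1,\dots,U_K\in\mathcal U$ whose coordinates in a rational basis of $\mathcal U$ are algebraically independent over $\mathbb Q$.

A nonconstant polynomial of degree at most $h$ cannot take only the values $0,1$ at $N>2h$ points. So the indicator of a nonempty proper subset $F$ of $\{1,\dots,N\}$ is not in the column space of $[\mathbf 1\,|\,V]$. Consequently
$$\sum_{p\in F}U_a(k,p)\ne0\quad\text{for all such }F\text{ and all }a,k.\tag{1}$$

We work in the ordered field $\mathbb R(\varepsilon)$, with $\varepsilon$ a positive infinitesimal. Only finitely many signs matter, so $\varepsilon$ may also be regarded as a small real number. The symbols $O$, $o$ and $\sim$ refer to $\varepsilon$. Define the scales
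$$\alpha_1,\beta_1,\gamma_1,\rho_1,\ \alpha_2,\beta_2,\gamma_2,\rho_2,\ \dots$$
by taking $\alpha_1=\varepsilon$ and letting each term be the fourth power of its predecessor.

For a $K\times h$ matrix $T$ with infinitesimal entries, let $\Sigma(T)$ be the following system of $n+1$ equations:
$$y_{(k,p)}=(T\xi)_k+\sum_{l=1}^K\gamma_l\,(U_lx^1[l])_k+\gamma_k(V\xi)_p,\tag{2}$$
$$b^*+b+\sum_j(x_j^0+x_j^1)=0.\tag{3}$$
Since $U_l[\mathbf 1\,|\,V]=0$, every solution satisfies
$$U_lx^0[l]=U_lx^1[l].\tag{4}$$
Thus block $l$ contributes nothing to the sum in (2) when either $x^0[l]$ or $x^1[l]$ vanishes.

Every solution also satisfies $y_j=\hat y_j$, where
$$\hat y_{(k,p)}=\frac1N\sum_q y_{(k,q)}+\gamma_k\Big((V\xi)_p-\frac1N\sum_q(V\xi)_q\Big)$$
is a linear combination of the entries of $\xi$.

For an ordered $(n+1)$-subset $B$ of $E$, let $[B]_T$ be the corresponding minor of $\Sigma(T)$. Let $c_a(B)$ be the number of indices $j$ of block $a$ with $x_j^1\in B$. The next lemma says that a half-filled block conceals every sufficiently small change of $T$.

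**Lemma 2.** *Suppose the entries of $T$ are polynomials in $\varepsilon$ over the field generated by the coordinates of the $U_l$ with $l\ne a$. Suppose the entries of $\Delta$ are $o(\gamma_a^2)$. If $|c_a(B)-N/2|\le2$, then $[B]_T$ and $[B]_{T+\Delta}$ have the same sign.*

*Proof* Suppose first that at least $K+6$ indices of block $a$ have both elements in $B$. There is then a nonzero vector $z$, supported on these indices, with $U_az=0$ and $\sum_p p^tz_p=0$ for $0\le t\le4$. Put $x^0[a]=x^1[a]=z$ and set all other variables to zero. This solves both systems, so both minors vanish.

Otherwise block $a$ contains sets $J,J'$ of $h+1$ indices each, with $x_j^0\notin B$ for $j\in J$ and $x_j^1\notin B$ for $j\in J'$. Indeed, $N/2-2-(K+5)\ge h+1$. Choose $K\times N$ matrices $R,R'$, supported on the columns $J,J'$ respectively, such that
$$R[\mathbf 1\,|\,V]=R'[\mathbf 1\,|\,V]=[0\,|\,\gamma_a^{-1}\Delta].$$
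Their entries are $o(\gamma_a)$.

Let $f_{(k,p)}$ be the left side of (2) minus the right side, for $T+\Delta$. Then $Rf[a]=Ry[a]-\Delta\xi$. On the columns of $B$ this equals $-Rx^1[a]-\Delta\xi$.

Subtract $(Rf[a])_k$ from every row $f_{(k,p)}$. Because $R\mathbf 1=0$, this row operation is unipotent. On the columns of $B$ it removes $\Delta$ and replaces $\gamma_aU_a$ by $\gamma_aU_a-R$. Adding $R'$ to this matrix affects only columns outside $B$. Hence $[B]_{T+\Delta}$ equals $[B]_T$ evaluated with $U_a$ replaced by
$$U_a+\gamma_a^{-1}(R'-R).$$
This is an infinitesimal change that respects the equations defining $\mathcal U$.

Write $[B]_T=\sum_m\varepsilon^mP_m(z)$ as a function of the coordinates $z$ of $U_a$. If all the $P_m$ are zero polynomials, both minors vanish. Otherwise, by algebraic independence, the first nonzero $P_m$ has a nonzero value at $z$. This value determines the sign both before and after an infinitesimal change of $z$. ∎

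### Scenarios

Take the complete binary tree of depth $d$, in which every internal node has a first and a second child. Every node has a set of *live* blocks, whose indices are also called live. At the root all blocks are live.

A *scenario* assigns to each internal node a *key*, which is a triple $(r_1,r_2,r_3)$ of distinct live indices. The key divides the live blocks into three kinds:

- the *trigger blocks* are those containing $r_1$, $r_2$ or $r_3$;
- the *switch block* $a$ is the lowest-numbered of the other live blocks;
- the remaining live blocks are *inner*, and they are the live blocks of both children.

At most four blocks are lost at each level, so every leaf has a live block.

The following notation refers to a given node $\nu$. Let $\sigma\in\{0,1\}$ be the parity of its depth, and put
$$s=(-1)^\sigma,\qquad u_j=x_j^\sigma,\qquad u'_j=x_j^{1-\sigma},$$
so that $sy_j=u_j-u_j'$. An index is *unmoved* at $v$ if $v_j=\sigma$, and *moved* otherwise. Let $\alpha,\beta,\gamma$ be the scales of the lowest-numbered live block.

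For a leaf $\nu$, define $T_\nu$ by $(T_\nu\xi)_k=-s\alpha b$ for live $k$.

For an internal node write $r_q=(k_q,p_q)$. For $(k,p)$ in a trigger block, let $\phi_{(k,p)}$ be the product of $(p-p_q)^2$ over those $q\in\{2,3\}$ with $k_q=k$. It is zero at $r_2,r_3$ and positive elsewhere. Put
$$\theta=\alpha\Big(-b+\sum_{j\text{ live}}u'_j\Big),\qquad \omega=\sum_{j\text{ in a trigger block}}\phi_ju_j .$$
For $q=2,3$, choose a rational affine function $\psi_q$ with $\psi_q(p_q)=1$. If $k_2=k_3$, require it to vanish at the other one of $p_2,p_3$. Put
$$\omega_q=\sum_p\psi_q(p)\,u_{(k_q,p)},\qquad \omega_q'=\omega_q-s\hat y_{r_q}.$$
All these forms are linear combinations of the entries of $\xi$. Define $T_\nu$ by
$$(T_\nu\xi)_k=\begin{cases}s\theta,&k\text{ a trigger block},\\[2pt] s\alpha\omega+s\beta\,(\omega_2+\omega_3-\tfrac32\theta),&k=a,\\[2pt] s\alpha\omega-\sum_{q=2,3}\gamma_{k_q}U_{k_q}(k,p_q)\,\omega_q,&k\text{ inner}.\end{cases}$$
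To the edges from $\nu$ to its first and second child attach the matrices whose inner rows give, respectively,
$$s\rho_a(\omega_2'+\omega_3')\qquad\text{and}\qquad s\rho_a(\omega_2+\omega_3).$$
All rows not mentioned are zero. For a leaf $\ell$, let $T^\ell$ be the sum of the matrices of the nodes and edges on the path from the root to $\ell$.

### The oriented matroid

An $(n+1)$-set $B$ selects a leaf $\ell(B)$ as follows. At a node with switch block $a$, its *side* is $1$ if $c_a(B)>N/2$, and $0$ otherwise. It proceeds to the first child if its side is $1-\sigma$, and to the second child otherwise. Put
$$\chi(B)=\operatorname{sign}\,[B]_{T^{\ell(B)}}.$$

Call two sets adjacent if they differ by one exchange. In the rows (2), the columns of $x_j^0$ and $x_j^1$ are infinitesimally close to the $j$-th unit vector and its negative. So each $[B(v)]_T$ is nonzero, with a sign independent of $T$. Let $\mathcal B$ be the connected component of the support of $\chi$ that contains the sets $B(v)$.

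**Lemma 3.** *The map equal to $\chi$ on $\mathcal B$ and zero elsewhere is the chirotope of an oriented matroid $M$. The dual feasible bases of $M$ are exactly the $B(v)$, and row $b^*$ is negative at each of them. The contraction $M/b^*$ is a P-matroid complementarity problem.*

*Proof* Consider a family of $(n+1)$-sets with $|B\setminus B'|\le2$ for any two members. We claim that one leaf system gives the sign $\chi$ on the whole family. This is clear if all members select the same leaf.

Otherwise, let $\nu$ be the first node at which they separate. Every member then has $|c_a(B)-N/2|\le2$. For a leaf $\ell$ below $\nu$, write $T^\ell=T+\Delta$, where $T$ is the sum down to and including $T_\nu$. The matrix $T$ involves $U_l$ only for trigger blocks $l$ of $\nu$ and its ancestors, and $\Delta=O(\rho_a)=o(\gamma_a^2)$. By Lemma 2, all leaves below $\nu$ give the same signs on the family. This proves the claim.

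In particular, $\chi$ satisfies the three-term Grassmann–Plücker relations: the three products in such a relation are all zero or take both signs. The sets occurring in the nonzero products of one relation lie in one component. Restricting to $\mathcal B$ therefore preserves the relations. A nonzero alternating map that satisfies them is a chirotope if its support is the family of bases of a matroid [4, Theorem 3.6.2]. We check this last condition.

Take a shortest path in $\mathcal B$ from $B$ to $B'$. Two consecutive exchanges involve four distinct elements, since otherwise the path could be shortened. By the three-term relation, the middle set can be replaced so that any prescribed one of these four elements is exchanged in the first step, or in the second.

No element is exchanged twice, for its two exchanges could be brought next to each other in this way. Moreover, the exchange of any $e\in B\setminus B'$ can be brought to the front. This gives $e'\in B'\setminus B$ with $B-e+e'\in\mathcal B$, which is the base exchange axiom.

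By the claim, each tableau of $M$ is a tableau of a leaf system. In such a system, let $A_e$ be the column of $e\in E'$ in the rows (2). The polyhedron $\{\pi:\pi A_e\le1\text{ for all }e\in E'\}$ is a small perturbation of the cube $[-1,1]^n$. It is therefore a simple polytope of the same combinatorial type, and the dual feasible bases are the $B(v)$.

At $B(v)$, the entries of row $b^*$ are $\sim-1$ or $\sim-2$. The entry in row $x_j^{v_j}$ and column $x_j^{1-v_j}$ is $\sim1$. ∎

## § 4. Lower Bound

Every vertex *reaches* the root. Suppose $v$ reaches an internal node $\nu$.

- It reaches the first child if, in the trigger and switch blocks, exactly $r_2$ and $r_3$ are unmoved.
- It reaches the second child if the trigger blocks are entirely moved and the switch block is entirely unmoved.

The *target* of $j$ at $v$ is $v_j$ if $j$ is satisfied, and $1-v_j$ otherwise. The next lemma describes what an implementation can see.

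**Lemma 4.** *Let $v$ reach $\nu$, and let $i$ be a live index. Let $e$ be either $b$ or the nonbasic element of a live index $j\ne i$. If $\nu$ is a leaf, then $i$ is violated exactly when it is unmoved. If $\nu$ is internal, the following statements hold.*

(a) *The entry in the row of $i$ and column $e$ is nonzero and is determined by $v$ and the keys of $\nu$ and its ancestors. The only possible exception is when $v$ reaches a child, $i$ is inner, and $e$ is $b$ or belongs to an inner index.*

(b) *Suppose that $i$ is in a trigger block or that $r_1$ is unmoved. If $i$ is unmoved, the entry is negative for $e=b$ and positive otherwise. If $i$ is moved, these signs are reversed.*

(c) *Suppose that the trigger blocks are moved except for exactly $m$ of $r_2,r_3$. The target of each switch index is the moved value if $m=2$, and the unmoved value if $m\le1$. If $m=1$ and the switch block is entirely unmoved, the target of each inner index is the moved value.*

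(d) *Among the vertices reaching $\nu$, the targets in the switch block depend only on the values in the trigger blocks. If no child is reached, the inner targets depend only on the values in the trigger and switch blocks.*

*Moreover, column $b$ has no zero at any vertex.*

We first derive the lower bounds from this lemma.

Consider a face of the cube of positive dimension, and the deepest node reached by all its vertices. All free indices of the face are live there. Choose a free index in a trigger block if possible, otherwise in the switch block, and otherwise anywhere. By Lemma 4, its target is constant on the face. This has two consequences. Flips of violated indices cannot form a cycle, and
$$\text{any two distinct vertices differ in an index violated at exactly one of them.}\tag{5}$$

*Proof of the lower bounds in Theorems 1 and 2* Start at $v=0$. We fix the keys gradually, in such a way that the run so far is the same for every scenario having the keys already fixed. If the general method leaves the dual feasible bases, we complete the scenario consistently with the tableaux shown and are done. So assume that all pivots are flips.

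We *treat* the nodes recursively, beginning with the root. The treatment of $\nu$ begins at a vertex that reaches $\nu$ and has all live indices unmoved. At that moment the keys of its proper ancestors are fixed, and no key in its subtree is. It ends at a vertex where all live indices are satisfied. Two facts hold throughout.

(A) *Entries whose row or column belongs to an index not live at $\nu$ are determined by the ancestors' keys.* Row $b^*$ and the entries between the two elements of one index are given by Lemma 3. For any other such entry, apply Lemma 4(a) at the deepest ancestor at which both row and column are live, counting $b$ as live.

(B) *While a live index of $\nu$ is violated, only live indices are flipped.* By Lemma 4(b) and (c), a violated index that is not live is an unmoved $r_2$ or $r_3$ of an ancestor $\mu$. Apply Lemma 1 to the live indices of $\mu$ and the pivots made since its treatment began. By induction on time, these pivots flip only live indices of $\mu$, and the other hypotheses follow from Lemma 4(b). All inner indices of $\mu$ were flipped in its first phase, described below. Hence its unmoved $r_2$ or $r_3$ cannot be flipped while an inner index is violated.

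At a leaf, the tableaux are determined by the keys already fixed, and the run flips every live index once. An internal node is treated in four phases.

*Phase 1.* As long as at least three live indices are unmoved, show the tableau given by (A) and by the signs in Lemma 4(b). It does not depend on the key of $\nu$, and it is the true tableau for every key whose $r_1$ is still unmoved. Every pivot moves one more live index. When two remain unmoved, call them $r_2,r_3$, and call the index just moved $r_1$. This fixes a key consistent with all the tableaux shown.

*Phase 2.* The vertex now reaches the first child, whose live indices are all unmoved in that child's sense. Treat this child. Afterwards the only violated live indices of $\nu$ are $r_2$ and $r_3$, so one of them is flipped.

*Phase 3.* Now $m=1$. The moved indices of the trigger blocks stay satisfied and no child is reached, so the tableaux are determined by keys already fixed. There are no cycles, so the remaining one of $r_2,r_3$ is eventually flipped. By Lemma 1, all other live indices are satisfied just before that flip. By Lemma 4(c), the switch block is then entirely unmoved and the inner blocks are entirely moved.

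*Phase 4.* The vertex now reaches the second child, with all its live indices unmoved. No key in that subtree has been fixed. Treat this child. At the end all live indices of $\nu$ are satisfied.

Each of the $2^d$ leaves is treated and costs at least one pivot. For Theorem 2, use $M/b^*$, whose tableaux are obtained by omitting row $b^*$. ∎

The short run asserted in Theorem 1 is given in § 5. It remains to prove Lemma 4.

*Proof of Lemma 4* Let $\ell$ be the leaf selected by $B(v)-x_i^{v_i}+e$. The vertex $v$ is constant on the switch block of each proper ancestor of $\nu$, so $\ell$ lies in the subtree of $\nu$. The required entry is the sign of $x_i^{v_i}$ in the solution of $\Sigma(T^\ell)$ with $e=1$ and all other nonbasic variables zero.

In this solution every $y_t$ is infinitesimal. If $e\ne b$, then $u_j\sim u'_j\sim1$. For every other index $t$,
$$(u_t,u'_t)=\begin{cases}(sy_t,\,0),&t\text{ unmoved},\\ (0,\,-sy_t),&t\text{ moved}.\end{cases}\tag{6}$$
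It suffices to determine the sign of $sy_i$.

We shall use the following observation at $\nu$ and at its ancestors. Suppose $u_t=0$ for all $t\ne r_2,r_3$ in the trigger blocks of a node. Then
$$\omega=0,\qquad \omega_q=u_{r_q},\qquad \omega'_q=u'_{r_q}.\tag{7}$$
By (4), the trigger blocks contribute $\sum_{q=2,3}\gamma_{k_q}U_{k_q}(k,p_q)u_{r_q}$ to the sum in (2). In an inner row, this cancels exactly against the matrix of the node.

The observation applies at every proper ancestor of $\nu$. The switch block of such an ancestor contributes nothing, by (4). The matrix of the edge leaving it also contributes nothing, since by (7) it gives a multiple of the sum of the two nonbasic variables of $r_2,r_3$.

Thus everything above $\nu$ disappears from the live rows. For a live index $t=(k,p)$ we obtain
$$y_t=(T_\nu\xi)_k+O(\gamma).\tag{8}$$
At a leaf, with $e=b$, this gives $sy_i\sim-\alpha$, as required.

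Now let $\nu$ be internal. Put $\tau=-1$ if $e=b$, and $\tau=1$ otherwise. Then $\theta\sim\tau\alpha$, and (8) gives $sy_t=\theta+O(\gamma)$ throughout the trigger blocks. This settles their rows. For the other rows there are two cases.

*Case 1: some index of a trigger block, other than $r_2,r_3$, is unmoved or equals $j$.* By (6), every nonzero term of $\omega$ has sign $\tau$, and at least one has size of order $\alpha$ or larger. For a switch or inner index we have $sy_i=\alpha\omega+O(\beta)$. Since $\beta=o(\alpha^2)$, its sign is $\tau$. This completes the proof of (b).

*Case 2: there is no such index.* Now (7) holds at $\nu$. Let $m$ be the number of unmoved indices among $r_2,r_3$. If $e$ belongs to $r_2$ or $r_3$, both $\omega_2+\omega_3$ and $\omega_2'+\omega_3'$ are $\sim1$. Otherwise
$$\omega_2+\omega_3=m\theta+O(\gamma),\qquad \omega'_2+\omega'_3=-(2-m)\theta+O(\gamma).\tag{9}$$
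Since $\gamma=o(\alpha\beta)$, every switch index $t$ satisfies $sy_t\sim\zeta$. Here $\zeta=\beta$ in the first situation, and $\zeta=(m-\frac32)\tau\alpha\beta$ in the second.

Let $i=(k,p)$ be inner. All inner blocks have numbers larger than $a$, so the exact cancellations above give
$$sy_i=s\gamma_a\,(U_au'[a])_k+\rho_a w+O(\alpha_{a+1}).\tag{10}$$
Here $w$ is $\omega_2'+\omega_3'$ or $\omega_2+\omega_3$, according as $\ell$ is in the subtree of the first or the second child. Let $F$ be the set of moved positions in the switch block.

- Suppose $e$ belongs to a switch index $(a,p')$. Then $(U_au'[a])_k\sim U_a(k,p')$, which is nonzero by (1). The first term of (10) dominates.
- Otherwise, suppose $F$ is nonempty and proper. Then $(U_au'[a])_k\sim-\zeta\sum_{p'\in F}U_a(k,p')$, again nonzero by (1). The first term dominates because $\rho_a=o(\gamma_a\alpha\beta)$.
- In the remaining situation the first term is zero, by (4). If $F$ is empty, $\ell$ is in the subtree of the second child. If $F$ is the whole block, it is in that of the first. By (9) and the sentence before it, $w$ has a determined sign and size of order at least $\alpha$, except in the exceptional situation of (a). Since $\alpha_{a+1}=o(\rho_a\alpha)$, the second term dominates.

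This proves (a). Taking $e=b$ in these formulas gives (c) and (d). Finally, for any $v$ and $i$, consider the deepest node reached by $v$ at which $i$ is live. The formulas at that node show that the entry of $i$ in column $b$ is nonzero. ∎

## § 5. Examples

We discuss two kinds of implementation. The first is the Edmonds–Fukuda algorithm, and the second is the one promised in Theorem 3.

### The Edmonds–Fukuda algorithm

Take the algorithm as specified in [21, § 3], in dual form and started at a dual feasible base. Nonbasic elements are placed before basic ones, both initially and, after each pivot, among the elements preceding the one that entered $L$. The orders are otherwise free.

The partner is selected by a ratio test among the admissible partners, ignoring those in $L$ that follow the violated element. Every nonbasic element outside $L$ precedes every basic element, so all entries are active.

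**Corollary.** *Let the free orders of the Edmonds–Fukuda algorithm be chosen deterministically from the bases and tableaux seen. Then the algorithm makes at least $2^d$ pivots on some program with $|E'|=80(4d+1)^2$.*

*Proof* We show that every pivot is a flip on the programs of § 3. The argument is the acyclicity argument that Clausen [6] used for linear programs.

Assume that all pivots so far were flips, and that $j$ is violated at the current vertex $v$. Suppose its nonbasic element $x$ lies in $L$. Then $x$ entered $L$ when $j$ was flipped at some vertex $w$.

Every index flipped since then has both elements before $x$, so it was satisfied at $w$. By (5), $w$ is the only vertex of the face through $w$ spanned by these indices at which all of them are satisfied. Flipping $j$ at $v$ returns to this face. From there, flips of violated indices within the face lead back to $w$. This is a cycle, which is impossible.

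Hence $x\notin L$, and $x$ takes part in the ratio test. It is the only partner giving a dual feasible base, so it is selected. On these programs the algorithm thus coincides with an implementation that always flips, and the lower bound applies. ∎

### A polynomial implementation for real problems

Call $Z$ a *consistent map* if it assigns sets of "violated" indices to some of the vertices, and (5) holds for any two vertices of its domain.

**Lemma 5.** *Run the complementary version on a consistent map $Z$. Suppose it is at $v$ and about to choose its order, and let $F$ be an initial segment of the order disjoint from $L$. Rearranging and flipping only within $F$, it can do one of the following:*

(i) *reach, in at most $|F|^2$ pivots, a vertex where $Z$ is undefined;*

(ii) *reach, without flipping any index twice, a vertex $u$ with $Z(u)\cap F=\varnothing$.*

*Proof* We use induction on $|F|$, the empty case being trivial. Assume (i) is impossible.

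Put some $i\in F$ last in $F$. By induction we reach $w$ with $Z(w)\cap(F-i)=\varnothing$, flipping no index twice. If $i\notin Z(w)$, we are done. Otherwise $i$ is flipped, and $F-i$ may again be rearranged freely.

Since $|F|+(|F|-1)^2\le|F|^2$, a second use of the induction hypothesis again gives (ii), now ending at a vertex $u$. By (5) for $w$ and $u$, we have $Z(u)\cap F=\varnothing$.

If $u$ and $v$ differ throughout $F$, each index of $F$ was flipped at most twice and an odd number of times, hence once. Otherwise $u_j=v_j$ for some $j\in F$. Start instead with $j$ last, and apply induction to $F-j$. By (5), the vertex reached is $u$. ∎

Apply Lemma 5 to the true violated sets of a program of § 3, with $F$ the set of all indices. This gives a run from $0$ with at most $n$ flips. The general method can imitate it by keeping $x_j^1$ immediately before $x_j^0$ and choosing $x_j^1$ as partner. This completes the proof of Theorem 1.

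*Proof of Theorem 3* We use the halving principle of learning theory [13]. The violated sets of a nondegenerate P-matrix problem satisfy (5) [16, 17], and problems of order $n$ give only $2^{O(n^3)}$ different maps [8].

Let $\mathcal H$ be the set of those maps that agree with everything observed. Define $Z(v)$ whenever more than half of $\mathcal H$ have the same value at $v$, and let it be that value. Two such majorities intersect, so $Z$ is consistent. It agrees with the observations at all visited vertices.

Plan a continuation of the run on $Z$. Let $l$ be the first element of $L$ and let $F$ be the segment before it. If $L$ is empty, let $F$ contain all indices. Apply Lemma 5.

Suppose (ii) occurs at a vertex $u$ with $Z(u)\ne\varnothing$. Apply (5) to $u$ and the vertex at which $l$ was last flipped. It shows that $l\notin Z(u)$. So the next index flipped follows $l$, and we can repeat the procedure with a larger $F$. Within $O(n^2)$ pivots, the plan therefore reaches a vertex where $Z$ is empty or undefined.

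Follow the plan until the problem is solved, or until a vertex is reached where $Z$ is undefined or disagrees with the observation. In the latter cases at least half of $\mathcal H$ is discarded, and a new plan is made. This happens $O(n^3)$ times. ∎

For large $n$, the problems that Theorem 2 produces for this implementation are consequently not realizable.
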